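\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sw}{\mathrm{Sw}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A stable Shapley-Folkman theorem:\\
online trimming of time-varying separable problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
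We consider separable nonconvex problems with $n$ agents and $m$ coupling
constraints whose convexified solution changes over time. At any one time, the
Shapley-Folkman theorem turns this solution into one in which all but $m$ agents
take a pure decision. It says nothing about how many agents must be reassigned
from one time to the next. We give a randomized online method that maintains
such solutions to accuracy $\eps$, for any sequence of convexified solutions that
does not depend on the method's random choices. If the sequence starts from a pure
solution and moves by $U$ in total variation over $T$ rounds, the expected number
of reassignments is $U+\tilde O(\sqrt{mTU}+mT)$, where $\tilde O$ hides powers of
$\log(nm/\eps)$. If all decisions must be pure and a root mean square error of
order $\Delta\ge\sqrt m$ is tolerated, it is $(1+\tilde O(\sqrt m/\Delta))\,U$.
In both bounds the excess over $U$ is optimal in the worst case, up to logarithmic
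factors. In particular, against an oblivious adversary, fully dynamic vector
balancing admits root mean square Euclidean discrepancy $O(\sqrt m)$ with
polylogarithmic expected amortized recourse. The best earlier recourse bound we
know for general vectors is $O(m\log n)$.
\end{abstract}

\section{Introduction}

We consider $n$ agents over rounds $t=0,1,\dots,T$. Agent $i$ has a set $X_i$ of
pure decisions, called atoms, and the atom $y\in X_i$ contributes
$a_i(y)\in\R^m$ to the coupling constraints. In round $t$, a convex relaxation
assigns to each agent a probability measure $\mu_i^t$ on $X_i$. For a measure
$\mu$ on $X_i$ we write $\bar\mu=\sum_y\mu(y)a_i(y)$.

After seeing round $t$, and before seeing the next one, we must output
probability measures $\nu_i^t$ with $\supp\nu_i^t\subset\supp\mu_i^t$. All or
nearly all of them should be Dirac masses, and the error
\[
 e^t=\sum_{i=1}^n\bar\nu_i^t-\sum_{i=1}^n\bar\mu_i^t
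\]
should be small. The cost is the number of switches, which we compare with the
movement of the relaxation:
\[
 \Sw=\#\{(i,t): t\ge1,\ \nu_i^t\ne\nu_i^{t-1}\},\qquad
 U=\sum_{t=1}^T u_t,\quad u_t=\sum_{i=1}^n\TV(\mu_i^t,\mu_i^{t-1}).
\]
Here $\TV(\mu,\mu')=\frac12\sum_y|\mu(y)-\mu'(y)|$. We work under the following
assumption.

\begin{assumption}\label{ass}
The maps $a_i$ do not depend on $t$ and take values in the Euclidean unit ball.
The measures $\mu_i^t$ have finite support and each $\mu_i^0$ is a Dirac mass.
The sequence $(\mu_i^t)$ is arbitrary but \emph{oblivious}: it is fixed before the
method makes its random choices.
\end{assumption}

An absent agent sits at a null atom with contribution $0$, and an agent whose data
change moves to new atoms. An arrival, a departure or a change of data therefore
adds at most $1$ to $U$.

\subsection{Motivation}

Dubois-Taine and d'Aspremont~\cite{DA} solve nonconvex problems of the form
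\begin{equation}\tag{P}\label{P}
 \text{minimize }\sum_{i=1}^n f_i(x_i)\quad\text{subject to }
 \sum_{i=1}^nA_ix_i\le b,\quad x_i\in X_i,
\end{equation}
in two stages. A Frank-Wolfe method produces a finitely supported measure for each
agent, and a Carath\'eodory step trims these measures until only $m+1$ of them are
nontrivial. Their applications are unit commitment and the charging of electric
vehicles.

Both problems are solved repeatedly in practice. Vehicles plug in and leave, and
demand drifts. Revising a decision has a price, such as a start-up cost or a
cancelled charging slot. Even when the relaxation changes for a single agent, a
new trimming can end at an unrelated vertex and reassign a constant fraction of
the population. Sampling every agent independently avoids this, but leaves an
error of order $\sqrt n$. The question is whether accuracy independent of $n$ is
compatible with stability.

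\subsection{Background}

For a single round, the Shapley-Folkman theorem gives $e^t=0$ with at most $m$
non-Dirac measures, and Starr's corollary gives $\norm{e^t}\le\sqrt m$ with
none~\cite{Starr}. These facts underlie the duality gap bound of Aubin and
Ekeland~\cite{AE}.

The benchmark for stability is $U$. If random atoms $y_i^t$ have laws $\mu_i^t$,
then $\Prob(y_i^t\ne y_i^{t-1})\ge\TV(\mu_i^t,\mu_i^{t-1})$. Every unbiased
rounding thus makes at least $U$ switches on average, even if it ignores the
constraints. Restoring $m$ linear equations after one departure generally involves
$m$ other agents, so one may expect accuracy to multiply this cost by $m$. We show
that the price is additive. Up to logarithms and after amortization, changing
$k\ge m$ agents disturbs only $\sqrt{mk}$ others, whatever the geometry of the
atoms.

\subsection{Roadmap of the paper and contributions}

Throughout, $\eps\in(0,1)$, $\Lambda=\log(3nm/\eps)$, and $C$ denotes absolute
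constants. Section~\ref{sec:prelim} collects the known results that we use.

Section~\ref{sec:balance} treats agents with two equally likely atoms. It splits a
changing family of vectors into a few blocks with uniformly small leverage scores,
and signs each block by a rule that reacts little to deletions.

Section~\ref{sec:trim} passes to general measures and proves the main result,
Theorem~\ref{thm:main}. Under Assumption~\ref{ass}, one can keep
$\norm{e^t}\le\eps$ with at most $m$ non-Dirac measures in every round, while
\[
 \sqrt{\E\,\Sw}\le\sqrt U+C\Lambda^{5/2}\sqrt{mT}.
\]

Section~\ref{sec:pure} gives the analogue of Starr's corollary,
Theorem~\ref{thm:pure}. Under the same assumption and for any $\Delta\ge\sqrt m$,
there is an unbiased pure rounding with root mean square error at most $C\Delta$ in
every round and
\[
 \E\,\Sw\le\big(1+C\Lambda^{5/2}\sqrt m/\Delta\big)^2\,U .
\]
We apply it to dynamic vector balancing and to scheduling with switching costs.
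Section~\ref{sec:lower} shows that no online method improves the excess over $U$ in
either bound by more than powers of $\Lambda$.

The bounds on switches are amortized and hold in expectation. They do not cover
inputs chosen in reaction to earlier outputs. They also take the relaxation as
given, and we make no claim that $U$ itself is small for a particular first stage.

\subsection{Related work}

Constructive forms of the Shapley-Folkman bound appear in~\cite{UB,Vuj,DA}, and
the first stage of~\cite{DA} was recently accelerated in~\cite{DPOSB}. These works
treat one instance at a time.

The closest result is due to Gupta, Gurunathan, Krishnaswamy, Kumar and
Singla~\cite{Gupta}. They maintain signs for vectors under insertions and
deletions, which is our problem with two equally likely atoms per agent. By
arranging the linear algebra of B\'ar\'any and Grinberg~\cite{BG} along a tree, they
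keep only $m$ signs fractional with $O(m\log n)$ amortized changes per update. For
edge vectors of graphs they obtain polylogarithmic discrepancy and recourse through
expander decompositions. We know of no earlier polylogarithmic recourse bound for
general vectors. Their theorem is stronger than ours in other respects. It holds
against adaptive adversaries, and it gives $\ell_\infty$ discrepancy
$O(\sqrt{\log m})$ for unit vectors after every update. When there are no
deletions, the walk of Alweiss, Liu and Sawhney~\cite{ALS} handles oblivious inputs
without recourse.

Several ingredients of our proof have precedents. Correcting an error with
geometrically shrinking groups of variables goes back to Kim and Roche~\cite{KR},
and biases that are linear in the error are used in~\cite{ALS}. Our blocks are
maintained by the logarithmic method of Bentley and Saxe~\cite{BS}. Pruning by
leverage plays the role that expander pruning plays in~\cite{Gupta}, and it is
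analyzed with the determinant potential familiar from online row
sampling~\cite{CMP}. The reduction from general weights to repeated halving follows
Lov\'asz, Spencer and Vesztergombi~\cite{LSV}. The new step is the perturbation
bound of Lemma~\ref{lem:stable}. It grows only like the square root of the number
of deletions, which is what allows many halvings to be composed at an additive cost.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$
for the Frobenius norm. Running times count real arithmetic operations. A random
vector $Z$ is \emph{$\sigma$-subgaussian} if
$\E e^{\langle c,Z\rangle}\le e^{\sigma\norm c^2/2}$ for all $c$. In that case
$\E Z=0$, $\E\langle c,Z\rangle^2\le\sigma\norm c^2$, and
$\Prob(|\langle c,Z\rangle|>r\norm c)\le2e^{-r^2/(2\sigma)}$. By Hoeffding's lemma,
a centered variable with values in an interval of length $2$ is $1$-subgaussian.

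\begin{prop}[Constructive Shapley-Folkman, see~\cite{DA}]\label{prop:SF}
Given finitely supported probability measures $\pi_i$ on $X_i$, one can compute in
polynomial time probability measures $\nu_i$ with $\supp\nu_i\subset\supp\pi_i$ and
$\sum_i\bar\nu_i=\sum_i\bar\pi_i$, at most $m$ of which are not Dirac masses.
\end{prop}

\begin{prop}[Matrix Bernstein inequality~\cite{Tropp}]\label{prop:bern}
Let $Z_j$ be independent, centered, symmetric $m\times m$ matrices with
$\norm{Z_j}\le\tau$ and $\|\sum_j\E Z_j^2\|\le\omega$. Then
$\Prob(\|\sum_jZ_j\|\ge r)\le2m\exp\big(-\frac{r^2/2}{\omega+\tau r/3}\big)$.
\end{prop}

\begin{prop}[Gram-Schmidt walk~\cite{BDGL}]\label{prop:GS}
Given vectors $w_1,\dots,w_N$ of norm at most $1$ and $x\in[-1,1]^N$, a randomized
polynomial-time algorithm returns $\hat x\in\{-1,1\}^N$ such that
$\sum_j(\hat x_j-x_j)w_j$ is $40$-subgaussian.
\end{prop}

\section{Balancing a changing family of vectors}\label{sec:balance}

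In this section there are $N$ slots, and slot $j$ holds a vector $v_j$ in the unit
ball of $\R^m$. We look for $x\in[-1,1]^N$ with $\sum_jx_jv_j$ close to $0$ and few
\emph{fractional} coordinates, meaning coordinates with $|x_j|<1$. Fix
$P\ge\max(N,m,16)$ and set
\[
 \ell=\lceil\log_2P\rceil,\qquad \eta=P^{-12},\qquad M=80\,m\ell^2,\qquad
 \Sigma(S)=\eta I+\sum_{j\in S}v_jv_j^\top .
\]
For $1\le s\le2^\ell$, a set $S$ of slots is \emph{$s$-regular} if $|S|\le s$ and
\begin{equation}\label{eq:regular}
 v_j^\top\Sigma(S)^{-1}v_j\le\tau:=M/s\qquad\text{for all }j\in S.
\end{equation}

Each slot draws, once and for all, a height $h_j$ with $\Prob(h_j=k)=2^{-k}$ for
$k\ge1$, and a threshold $\theta_j$ uniform on $[-1,1]$. All these variables are
independent, and they are the only randomness in this section. The \emph{default
sign} of slot $j$ is $x_j^0=\sign(-\theta_j)$.

\subsection{Signing a regular set}

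Let $S$ be $s$-regular. Let $K$ be the largest positive integer with
$2^K\le s/(1000\,\ell M)$, or $K=1$ if there is none. Split $S$ into the layers
$G_k=\{j\in S:\min(h_j,K)=k\}$. A slot of $S$ lies in $G_k$ with probability
$p_k=2^{-k}$ for $k<K$, and $p_K=2^{1-K}$. Hence $K\le\ell$ and
\begin{equation}\label{eq:last}
 \E|G_K|\le p_Ks\le4000\,\ell M .
\end{equation}
Let $V_k$ be the matrix with columns $(v_j)_{j\in G_k}$, and put
\[
 \Sigma_k=p_k\eta I+V_kV_k^\top,\qquad R_k=V_{k+1}^\top\Sigma_{k+1}^{-1}V_k .
\]
Algorithm~\ref{alg:sign} rounds one layer at a time, and cancels the rounding noise
by biasing the next layer. We write $[\beta]$ for the projection of $\beta\in\R$
onto $[-1,1]$.

\begin{algorithm}[ht]
\caption{Signing an $s$-regular set $S$}\label{alg:sign}
\begin{algorithmic}[1]
\STATE Set $\beta_j=0$ for $j\in G_1$.
\FOR{$k=1,\dots,K-1$}
\STATE For $j\in G_k$, set $x_j=\sign([\beta_j]-\theta_j)$ and $\xi_j=x_j-[\beta_j]$.
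\STATE Set $\beta_{G_{k+1}}=-R_k\,\xi_{G_k}$.
\ENDFOR
\STATE For $j\in G_K$, set $x_j=[\beta_j]$ and $\xi_j=0$. Return $x=(x_j)_{j\in S}$.
\end{algorithmic}
\end{algorithm}

Given all heights and the thresholds of the earlier layers, the variables $\xi_j$,
$j\in G_k$, are independent and centered, and each lies in an interval of length
$2$.

\begin{lem}\label{lem:sign}
Let $S$ be $s$-regular and let $x$ be the output of Algorithm~\ref{alg:sign}.
\begin{enumerate}
\item[(a)] The vectors $x$ and $-x$ have the same law. There is a $15$-subgaussian
vector $\tilde x$, a function of $(h_j,\theta_j)_{j\in S}$, such that with
probability at least $1-P^{-11}$ we have $x=\tilde x$ and
$\|\sum_{j\in S}x_jv_j\|\le2|S|P^{-6}$.
\item[(b)] The expected number of fractional coordinates is at most $C\ell M$. For
every fixed $D\subset S$,
\[
 \E\,\#\{j\in D:x_j\ne x_j^0\}\le C\big(\ell M+\sqrt{M|D|}\big).
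\]
\end{enumerate}
\end{lem}

\begin{proof}
If $K=1$ then $x=0$ and the claims follow from~\eqref{eq:last}. Assume $K\ge2$, so
that $p_k/\tau\ge1000\,\ell$ for all $k$. Replacing $\theta$ by $-\theta$ almost
surely replaces $x$ by $-x$, which gives the symmetry.

Write $\Sigma=\Sigma(S)$. Let $\mathcal G(S)$ be the event, determined by the
heights, that
\[
 \tfrac12p_k\Sigma\preceq\Sigma_k\preceq2p_k\Sigma
 \quad\text{and}\quad|G_k|\le2p_ks\qquad\text{for all }k\le K.
\]
The matrix $\Sigma^{-1/2}(\Sigma_k-p_k\Sigma)\Sigma^{-1/2}$ is the sum over $j\in S$
of $(\mathbf 1_{j\in G_k}-p_k)\Sigma^{-1/2}v_jv_j^\top\Sigma^{-1/2}$.
By~\eqref{eq:regular}, Proposition~\ref{prop:bern} applies with $\omega=p_k\tau$ and
$r=p_k/2$. Together with Chernoff's bound for $|G_k|$, it shows that $\mathcal G(S)$
fails with probability at most $\ell(2m+1)e^{-100\ell}\le P^{-12}$.

Fix heights in $\mathcal G(S)$ and put $\sigma_k=2\tau/p_k\le1/(500\,\ell)$. Since
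$p_k\le2p_{k+1}$,
\begin{equation}\label{eq:good}
 v_j^\top\Sigma_k^{-1}v_j\le\sigma_k\ \ (j\in S),\qquad
 V_kV_k^\top\preceq8\,\Sigma_{k+1},\qquad |G_k|\,\sigma_k\le4M .
\end{equation}
It follows that $R_kR_k^\top\preceq8V_{k+1}^\top\Sigma_{k+1}^{-1}V_{k+1}\preceq8I$.
We also have $R_k^\top R_k\preceq V_k^\top\Sigma_{k+1}^{-1}V_k$. Therefore
\begin{equation}\label{eq:R}
 \norm{R_k}^2\le8,\qquad
 \norm{\text{any row of }R_k}^2\le8\sigma_{k+1},\qquad
 \norm{\text{any column of }R_k}^2\le\sigma_{k+1}.
\end{equation}
For $j\in G_k$ the bias $\beta_j$ is thus $8\sigma_k$-subgaussian, and
$\Prob(|\beta_j|>1)\le2e^{-31\ell}$. With probability at least $1-P^{-12}$ no bias
is projected, and then $x=\xi+\beta$.

Define $\tilde x=\xi+\beta$ on $\mathcal G(S)$, and $\tilde x=0$ otherwise. For any
$c$,
\[
 \langle c,\xi+\beta\rangle=\sum_{k<K}\langle c_{G_k}-R_k^\top c_{G_{k+1}},\,\xi_{G_k}\rangle .
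\]
The coefficients depend only on the heights, and their squared norm is at most
$(1+\sqrt8)^2\norm c^2\le15\norm c^2$. Hoeffding's lemma, applied layer by layer,
shows that $\tilde x$ is $15$-subgaussian. When $x=\xi+\beta$,
\[
 \sum_{j\in S}x_jv_j=\sum_{k<K}\big(V_k\xi_{G_k}+V_{k+1}\beta_{G_{k+1}}\big)
 =\sum_{k<K}p_{k+1}\eta\,\Sigma_{k+1}^{-1}V_k\xi_{G_k}.
\]
Since $\Sigma_{k+1}\succeq p_{k+1}\eta I$, we have
$\|p_{k+1}\eta\,\Sigma_{k+1}^{-1}v_j\|^2\le p_{k+1}\eta\,\sigma_{k+1}=2\eta\tau\le\eta$.
As $|\xi_j|\le2$, the sum has norm at most $2|S|\sqrt\eta$. This proves (a).

Only slots of $G_K$ can be fractional, so the first claim of (b)
is~\eqref{eq:last}. For heights in $\mathcal G(S)$ and $j\in G_k$ with $k<K$, the
probability that $x_j\ne x_j^0$ is at most
$\frac12\E|\beta_j|\le2\sqrt{\tau/p_k}$. Averaging over the heights, the expectation
in (b) is at most
\[
 |D|\sum_{k<K}2\sqrt{\tau p_k}+\E|G_K|+NP^{-12}.
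\]
Finally $|D|\sqrt\tau\le\sqrt{M|D|}$, because $|D|\le s$.
\end{proof}

\subsection{Stability under deletions}

A deletion changes the noise of its layer and also the matrices $R_k$. Each sign
that flips as a result perturbs the next layer in turn. The next lemma shows that
this cascade stays small.

\begin{lem}\label{lem:stable}
Suppose that $S$ and $S'=S\setminus D$ are both $s$-regular, where $D\subset S$. Let
$x$ and $x'$ be the outputs of Algorithm~\ref{alg:sign} on these sets, with the same
heights and thresholds. Then
\[
 \E\,\#\{j\in S':x_j\ne x_j'\}\le C\ell\big(M+\sqrt{M|D|}\big).
\]
\end{lem}

\begin{proof}
Primes refer to the run on $S'$. Both runs have the same $K$, and
by~\eqref{eq:last} we may assume $K\ge2$. Fix heights in
$\mathcal G(S)\cap\mathcal G(S')$, and take expectations over the thresholds. Let
\[
 d_k=\E\sum_{j\in G_k'}|\beta_j-\beta_j'|,\qquad\text{so that } d_1=0 .
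\]
Fix $k<K$, write $\sigma=\sigma_{k+1}$, and set $\xi_j'=0$ for $j\in D$. On the
coordinates in $G_{k+1}'$,
\begin{equation}\label{eq:diff}
 \beta'-\beta=(V_{k+1}')^\top\Sigma_{k+1}^{-1}V_k\,(\xi-\xi')_{G_k}
 -(V_{k+1}')^\top\big((\Sigma_{k+1}')^{-1}-\Sigma_{k+1}^{-1}\big)V_k'\,\xi'_{G_k'} .
\end{equation}
Given the earlier layers, the pairs $(\xi_j,\xi_j')$, $j\in G_k$, are independent and
centered.

Consider the first term of~\eqref{eq:diff}. For $j\in G_k'$, the signs $x_j$ and
$x_j'$ differ with conditional probability at most $\frac12|\beta_j-\beta_j'|$. The
conditional variance of $\xi_j-\xi_j'$ is therefore at most $2|\beta_j-\beta_j'|$.
For $j\in D$ it is at most $1$. The matrix in this term consists of rows of $R_k$.
By the column bound in~\eqref{eq:R}, the term has expected squared norm at most
$\sigma(2d_k+|D|)$.

For the second term, put $\Gamma=(\Sigma_{k+1}')^{1/2}$ and
$H=I-\Gamma\Sigma_{k+1}^{-1}\Gamma$. Since $\Sigma_{k+1}'\preceq\Sigma_{k+1}$, we have
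$0\preceq H\preceq I$. By~\eqref{eq:good},
\[
 \norm H_F^2\le\tr H=\sum_{j\in D\cap G_{k+1}}v_j^\top\Sigma_{k+1}^{-1}v_j\le\sigma|D| .
\]
The matrix in the second term equals
$(\Gamma^{-1}V_{k+1}')^\top H\,(\Gamma^{-1}V_k')$. Here
$\|\Gamma^{-1}V_{k+1}'\|\le1$, and $\|\Gamma^{-1}V_k'\|^2\le8$ by~\eqref{eq:good}
applied to $S'$. Its squared Frobenius norm is thus at most $8\sigma|D|$. The
$\xi_j'$ are uncorrelated with variance at most $1$, so the second term has expected
squared norm at most $8\sigma|D|$.

By the Cauchy-Schwarz inequality and $|G_{k+1}|\sigma\le4M$,
\[
 d_{k+1}^2\le|G_{k+1}|\big(2\sigma(2d_k+|D|)+16\sigma|D|\big)\le16Md_k+72M|D| .
\]
The number $d=16M+\sqrt{72M|D|}$ satisfies $16Md+72M|D|\le d^2$, so $d_k\le d$ for
all $k$ by induction. The layers $k<K$ then contain at most $\ell d/2$ differing signs
in expectation. The last layer is bounded by~\eqref{eq:last}, and the excluded heights
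contribute at most $2NP^{-12}$.
\end{proof}

\subsection{Maintaining regular blocks}

Now let the vectors $v_j^t$ depend on the round, with $v_j^0=0$. We say that slot $j$
is \emph{updated} in round $t$ if $v_j^t\ne v_j^{t-1}$, and we let $W$ be the total
number of updates.

We maintain disjoint blocks $S_0,\dots,S_\ell$, initially empty, such that $S_r$ is
$2^r$-regular at the end of each round. To \emph{prune} $S_r$ is to move slots that
violate~\eqref{eq:regular} with $s=2^r$ to a pool, one at a time and recomputing
$\Sigma(S_r)$ each time, until no violation remains.

\begin{algorithm}[ht]
\caption{One round of dynamic balancing}\label{alg:dyn}
\begin{algorithmic}[1]
\STATE Move every updated slot to the pool, then prune every block.
\WHILE{the pool is not empty}
\STATE Find the smallest $r$ with $|\text{pool}|+\sum_{r'\le r}|S_{r'}|\le2^r$.
\STATE (Build at level $r$.) Move the pool and $S_0,\dots,S_{r-1}$ into $S_r$, then
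prune $S_r$.
\ENDWHILE
\STATE Run Algorithm~\ref{alg:sign} on each $S_r$ with $s=2^r$. Give all other slots
their default sign, and return the resulting vector $x^t$.
\end{algorithmic}
\end{algorithm}

After a build at level $r$ the lower blocks are empty, and the proof below shows that
the pool then holds at most $2^r/(8\ell)$ slots. The next build is therefore at a lower
level, and a round has at most $\ell+1$ builds.

\begin{prop}\label{prop:dyn}
There is an absolute constant $C_1\ge1$ such that, with $\kappa=C_1m\ell^5$, the
following holds for every fixed sequence $(v_j^t)$ as above.
\begin{enumerate}
\item[(a)] Each $x^t$ has a symmetric law. There is a $15$-subgaussian vector
$\tilde x^t$ such that, with probability at least $1-P^{-10}$, we have
$x^t=\tilde x^t$ and $\|\sum_jx_j^tv_j^t\|\le P^{-4}$.
\item[(b)] The expected number of fractional coordinates of $x^t$ is at most
$\kappa/(4\ell)$.
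\item[(c)] $\E\,\#\{(j,t):x_j^t\ne x_j^{t-1}\}\le\sqrt{\kappa TW}+\kappa T/2$.
\end{enumerate}
\end{prop}

\begin{proof}
The blocks do not depend on the heights or thresholds, and distinct blocks use
independent variables. Claims (a) and (b) follow by applying Lemma~\ref{lem:sign} to the
$\ell+1$ blocks.

For (c), let $Q$ be the total number of pruned slots, counted with repetition, and let
$Z$ be the sum of $2^r$ over all builds. After a block is built at level $r$, and until it
takes part in another build, it only loses slots, and the vectors it holds do not change.
During this time $\log\det\Sigma(S_r)$ never increases, and it drops by at most
$m\log(1+N/\eta)\le10m\ell$. Pruning $j$ multiplies the determinant by
$1-v_j^\top\Sigma(S_r)^{-1}v_j\le e^{-M/2^r}$. The block therefore loses at most
$10m\ell\,2^r/M=2^r/(8\ell)$ slots by pruning, and
\[
 Q\le Z/(8\ell).
\]
By the minimality of $r$, a build at level $r$ promotes more than $2^{r-1}$ slots from the
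pool or from lower blocks. Each entry of a slot into the pool is followed by at most
$\ell+1\le2\ell$ promotions before its next entry. Hence $Z\le4\ell(W+Q)$. Combining the
two inequalities gives
\begin{equation}\label{eq:amort}
 Z\le8\ell W,\qquad Q\le W .
\end{equation}

Let $S_r^t$ be the blocks at the end of round $t$. Let $r_t$ be the highest level built in
that round, with $r_t=-1$ if there is no build. For $r>r_t$ we have
$S_r^t\subset S_r^{t-1}$, and we put $D_{r,t}=S_r^{t-1}\setminus S_r^t$. The changes of $x$
inside these blocks $S_r^t$ are bounded by Lemma~\ref{lem:stable}.

For any other slot with $x_j^t\ne x_j^{t-1}$, one of the two values differs from $x_j^0$.
If $x_j^{t-1}\ne x_j^0$, then $j$ lies in some $D_{r,t}$ with $r>r_t$ or in some
$S_r^{t-1}$ with $r\le r_t$. If $x_j^t\ne x_j^0$, then $j$ lies in some $S_r^t$ with
$r\le r_t$. Lemma~\ref{lem:sign}(b) bounds all these cases. The expected number of changes
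in round $t$ is therefore at most
\[
 C\Big(\ell^2M+\ell\sum_{r>r_t}\sqrt{M|D_{r,t}|}+\sqrt{M2^{r_t}}\Big).
\]
By~\eqref{eq:amort}, $\sum_{r,t}|D_{r,t}|\le2W$ and $\sum_t2^{r_t}\le8\ell W+T$. Summing
over $t$ with the Cauchy-Schwarz inequality gives $C(\ell^2MT+\sqrt{\ell^3MTW})$. Since
$M=80m\ell^2$, this proves (c).
\end{proof}

\section{Solving time-varying separable problems}\label{sec:trim}

We return to general measures. Let $L$ be the smallest integer with
$2^L\ge16n^2/\eps^2$, and use Section~\ref{sec:balance} with $P=nm2^L$. Then
$L\le\ell\le C\Lambda$ and $\kappa\le Cm\Lambda^5$.

\subsection{Obtaining primal points}

Give each agent a complete binary tree of depth $L$. Each leaf $u$ of agent $i$ runs an
independent Markov chain $(Y_u^t)$ on $X_i$, started at the atom of $\mu_i^0$. From
$Y_u^{t-1}=y$, the chain stays put with probability $\min(1,\mu_i^t(y)/\mu_i^{t-1}(y))$.
Otherwise it jumps to an atom drawn proportionally to $(\mu_i^t-\mu_i^{t-1})_+$. This is
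the usual maximal coupling, so
\begin{equation}\label{eq:leaves}
 Y_u^t\sim\mu_i^t,\qquad\Prob(Y_u^t\ne Y_u^{t-1})=\TV(\mu_i^t,\mu_i^{t-1}).
\end{equation}

\subsection{Trimming the solution}

Each node $u$ holds a probability measure $\pi_u^t$, and a leaf holds the Dirac mass at
$Y_u^t$. For $b=L-1,\dots,0$, the $n2^b$ nodes of depth $b$ in all the trees are the slots
of an independent copy of Algorithm~\ref{alg:dyn}. A node $u$ with children $u^+$ and $u^-$
submits a vector $v_u^t$, receives $x_u^t$, and forms $\pi_u^t$, where
\begin{equation}\label{eq:node}
 v_u^t=\tfrac12\big(\bar\pi_{u^+}^t-\bar\pi_{u^-}^t\big),\qquad
 \pi_u^t=\tfrac{1+x_u^t}2\,\pi_{u^+}^t+\tfrac{1-x_u^t}2\,\pi_{u^-}^t .
\end{equation}
Note that $\norm{v_u^t}\le1$ and $v_u^0=0$.

We then apply Proposition~\ref{prop:SF} to the $n$ root measures and output the result. If
its error exceeds $\eps$, we call the round \emph{exceptional} and instead output the result
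of Proposition~\ref{prop:SF} applied to $(\mu_i^t)_i$. Neither step affects the trees.

By the \emph{data below depth $b$} we mean the leaf chains and the random variables of the
copies at depths greater than $b$, over all rounds. These data determine the whole input of
the copy at depth $b$. By Assumption~\ref{ass}, they are independent of that copy's own
random variables. Proposition~\ref{prop:dyn} therefore applies conditionally on them.

\begin{thm}[Main result]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. The online method above spends time per round
polynomial in $n$, $m$, $1/\eps$ and the sizes of the supports. In every round,
$\supp\nu_i^t\subset\supp\mu_i^t$ for all $i$, at most $m$ of the $\nu_i^t$ are not Dirac
masses, and $\norm{e^t}\le\eps$. Moreover,
\[
 \sqrt{\E\,\Sw}\le\sqrt U+C\Lambda^{5/2}\sqrt{mT}.
\]
\end{thm}

\begin{proof}
All claims except the last hold by construction. Let $W_b$ be the number of pairs $(u,t)$
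with $u$ at depth $b$ and $\pi_u^t\ne\pi_u^{t-1}$. By~\eqref{eq:leaves}, $\E W_L=2^LU$.

Fix $b<L$ and condition on the data below depth $b$. The copy at depth $b$ sees at most
$W_{b+1}$ updates. By~\eqref{eq:node}, $\pi_u$ can change in round $t$ only in one of three
cases:
\begin{itemize}
\item $x_u^t\ne x_u^{t-1}$;
\item $x_u^t$ is fractional;
\item $x_u^t=\pm1$ and the measure of the selected child $u^\pm$ changes.
\end{itemize}
By symmetry, each child is selected with probability at most $1/2$. The third case thus
occurs at most $W_{b+1}/2$ times in expectation. Proposition~\ref{prop:dyn} bounds the other
two. Removing the conditioning with Jensen's inequality, we get
\begin{equation}\label{eq:rec}
 \E W_b\le\tfrac12\E W_{b+1}+\sqrt{\kappa T\,\E W_{b+1}}+\kappa T
 \le\Big(\sqrt{\E W_{b+1}/2}+\sqrt{\kappa T}\Big)^2 .
\end{equation}
Taking square roots and iterating gives
\begin{equation}\label{eq:root}
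 \sqrt{\E W_0}\le2^{-L/2}\sqrt{\E W_L}+\sqrt{\kappa T}\sum_{b\ge0}2^{-b/2}
 \le\sqrt U+4\sqrt{\kappa T}.
\end{equation}

Next we bound the probability of an exceptional round. Let $z_b^t=2^{-b}\sum_u\bar\pi_u^t$,
where the sum is over the nodes of depth $b$. By~\eqref{eq:node},
\begin{equation}\label{eq:tele}
 z_b^t-z_{b+1}^t=2^{-b}\sum_{u\text{ at depth }b}x_u^tv_u^t .
\end{equation}
By Proposition~\ref{prop:dyn}(a), this last sum has expected squared norm at most
$P^{-8}+P^2P^{-10}=2P^{-8}$. The leaves are independent, so
\begin{equation}\label{eq:sample}
 \E\Big\|z_L^t-\sum_i\bar\mu_i^t\Big\|^2\le n2^{-L}\le\frac{\eps^2}{16n}.
\end{equation}
The root mean square of $\|z_0^t-\sum_i\bar\mu_i^t\|$ is therefore at most
$\eps/(4\sqrt n)+3P^{-4}\le\eps/(2\sqrt n)$. By Markov's inequality, a round is exceptional
with probability at most $1/(4n)$.

A root measure is a Dirac mass unless some node of its tree is fractional. By
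Proposition~\ref{prop:dyn}(b), the expected number of non-Dirac roots in a round is at most
$L\kappa/(4\ell)\le\kappa/4$. In a round that is not exceptional, a Dirac root is output
unchanged. Each agent whose output differs from its root measure in some round accounts for
at most two additional switches. Hence
\[
 \E\,\Sw\le\E W_0+2T\Big(\frac\kappa4+\frac n{4n}\Big)\le\E W_0+\kappa T,
\]
and~\eqref{eq:root} completes the proof.
\end{proof}

\subsection{Final reconstruction}

Consider a sequence of instances of~\eqref{P} with right-hand sides $b^t$ and dual values
$v_t^*$. Let $\rho(f)$ be the nonconvexity of~\cite{AE}, that is, the supremum of
$f(\sum_j\alpha_jy_j)-\sum_j\alpha_jf(y_j)$ over all convex combinations. Let
$\norm\cdot_+$ denote the norm of the positive part.

\begin{cor}\label{cor:P}
Suppose that the domains $X_i$ are convex and that $\norm{(f_i(y),A_iy)}\le G$ on $X_i$.
Suppose that a first stage supplies an oblivious sequence of finitely supported measures,
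starting from Dirac masses, such that in each round $t\ge1$
\[
 \sum_i\E_{y\sim\mu_i^t}f_i(y)\le v_t^*+\alpha,\qquad
 \Big\|\sum_i\E_{y\sim\mu_i^t}A_iy-b^t\Big\|_+\le\alpha .
\]
Then one can compute online points $x_i^t\in X_i$ with
\[
 \sum_if_i(x_i^t)\le v_t^*+\alpha+\eps G+(m+1)\max_i\rho(f_i),\qquad
 \Big\|\sum_iA_ix_i^t-b^t\Big\|_+\le\alpha+\eps G,
\]
such that $\E\,\#\{(i,t):x_i^t\ne x_i^{t-1}\}\le(\sqrt U+C\Lambda^{5/2}\sqrt{mT})^2$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} in dimension $m+1$ with $a_i(y)=(f_i(y),A_iy)/G$, and let
$x_i^t$ be the mean of $\nu_i^t$. The constraints are linear. The value $f_i(x_i^t)$ exceeds
$\E_{\nu_i^t}f_i$ by at most $\rho(f_i)$, and it equals $\E_{\nu_i^t}f_i$ when $\nu_i^t$ is a
Dirac mass.
\end{proof}

Up to the term $\eps G$, every round thus has the guarantee proved in~\cite{DA} for a single
instance with convex domains.

\section{Extension to pure solutions}\label{sec:pure}

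For nonconvex domains every agent must receive an atom. If an error $\Delta\ge\sqrt m$ is
tolerated, we can also rebalance less often, which removes the dependence on $T$. We make
three changes to the method.
\begin{enumerate}
\item The leaves still move in every round, but the copies of Algorithm~\ref{alg:dyn} run only
in \emph{active} rounds. Round $0$ is active, with the default signs. After an active round
$s$, the next one is the first $t$ with $u_{s+1}+\dots+u_t\ge\Delta^2$. Signs are frozen in
between.
\item In an active round, the fractional coordinates of $x$ at each depth are rounded by
Proposition~\ref{prop:GS}, with fresh randomness and $w_u=(v_u,\mathbf e_u)/\sqrt2$. Here
$\mathbf e_u$ is the coordinate vector of slot $u$. The resulting signs $\hat x$ replace $x$
in~\eqref{eq:node}, and the new randomness counts as part of that depth's copy.
\item Every node now selects one leaf below it. Agent $i$ receives the current atom $y_i^t$ of
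the leaf selected by its root. There is no final trimming and there are no exceptional rounds.
\end{enumerate}

\begin{thm}\label{thm:pure}
Suppose that Assumption~\ref{ass} holds and let $\Delta\ge\sqrt m$. The online method above
outputs atoms $y_i^t$ with law $\mu_i^t$, and
\[
 \E\,\Sw\le\big(1+C\Lambda^{5/2}\sqrt m/\Delta\big)^2\,U .
\]
In every round, $\E\norm{e^t}^2\le C\Delta^2$. Moreover, fix a round $t$ and a vector $w$ with
$|\langle w,a_i(y)\rangle|\le1$ for all $i$ and $y$. Then, with probability at least $1-\eps$,
\[
 |\langle w,e^t\rangle|\le C\sqrt\Lambda\,\big(\Delta+\sqrt\Lambda+\norm w\big).
\]
\end{thm}

\begin{proof}
Fix a depth $b$ and an active round, and condition on the data below depth $b$. Given $x$, both
$\hat x-x$ and $\sum_u(\hat x_u-x_u)v_u$ are $80$-subgaussian. With
Proposition~\ref{prop:dyn}(a), this shows that $\E\hat x=0$. It also shows that $\hat x$ equals
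the $95$-subgaussian vector $\tilde x+(\hat x-x)$ outside an event of probability $P^{-10}$. For
any $c$ determined by the data below depth $b$, we therefore have
\begin{equation}\label{eq:iso}
 \E\langle c,\hat x\rangle^2\le96\norm c^2,\qquad
 \Prob\big(|\langle c,\hat x\rangle|>C\sqrt\ell\,\norm c\big)\le2P^{-10}.
\end{equation}
Since $\E\hat x=0$, induction on the depth shows that, given the leaf chains, the leaf selected
by a node is uniform among the leaves below it. By~\eqref{eq:leaves}, $y_i^t$ has law $\mu_i^t$.

\emph{Switches.} There are $T'\le U/\Delta^2$ active rounds after round $0$. Define $W_b$ as
before, counting over all rounds. The copy at depth $b$ sees at most $W_{b+1}$ updates. A sign
$\hat x_u$ changes between two consecutive active rounds only if $x_u$ changes or is fractional in
one of them. By Proposition~\ref{prop:dyn}(b) and (c), inequality~\eqref{eq:rec} holds with $T'$ in
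place of $T$. So does~\eqref{eq:root}, and this is the claimed bound because $\Sw=W_0$.

\emph{Mean square error.} Fix $t$ and let $s\le t$ be the last active round. For a leaf $u$ of
agent $i$, put $g_u=a_i(Y_u^t)-a_i(Y_u^s)$ and $\chi_u=\mathbf 1\{Y_u^t\ne Y_u^s\}$. An inner node
inherits $g$ and $\chi$ from its selected leaf. Let $n_b$ be the sum of $\chi_u$ over depth $b$.
By~\eqref{eq:leaves} and the uniformity of the selected leaves,
\[
 \E n_b\le2^b(u_{s+1}+\dots+u_t)\le2^b\Delta^2 .
\]
We have $v_u^t=v_u^s+\frac12(g_{u^+}-g_{u^-})$. Summing~\eqref{eq:tele} over $b$, with the signs
$\hat x$ of round $s$, gives
\begin{equation}\label{eq:three}
 e^t=\Big(z_L^t-\sum_i\bar\mu_i^t\Big)
 +\sum_{b<L}2^{-b}\sum_{u\text{ at depth }b}\hat x_uv_u^s
 +\sum_{b<L}2^{-b}\sum_{u\text{ at depth }b}\hat x_u\,\frac{g_{u^+}-g_{u^-}}2 .
\end{equation}
The first term has root mean square at most $1$ by~\eqref{eq:sample}. In the second, each inner sum
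has root mean square at most $\sqrt2P^{-4}+\sqrt{80m}$. In the third,
$\sum_u\|\frac12(g_{u^+}-g_{u^-})\|^2\le2n_{b+1}$. Applying~\eqref{eq:iso} to each coordinate, the
inner sum has root mean square at most $C2^{b/2}\Delta$. Adding these bounds gives
$\E\norm{e^t}^2\le C\Delta^2$.

\emph{Tail bound.} We use $3L+2$ estimates, each of which fails with probability at most
$2P^{-10}$. Together they fail with probability at most $\eps$. Chernoff's bound gives
$n_L\le C(2^L\Delta^2+\ell)$. For $b<L$,
\[
 n_b=\tfrac12n_{b+1}+\sum_u\hat x_u\,\frac{\chi_{u^+}-\chi_{u^-}}2
 \le\tfrac12n_{b+1}+C\sqrt{\ell\,n_{b+1}}
\]
by~\eqref{eq:iso}. Iterating as in~\eqref{eq:root} yields $n_b\le C(2^b\Delta^2+\ell)$ for all $b$.

Now take the inner product of~\eqref{eq:three} with $w$. The first term is at most $C\sqrt\ell$ in
absolute value, by Hoeffding's inequality. Each inner sum of the second term contributes at most
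$\norm w(P^{-4}+C\sqrt\ell)$. By~\eqref{eq:iso}, each inner sum of the third contributes at most
$C\sqrt{\ell\,n_{b+1}}$. Summing with the weights $2^{-b}$ proves the claim.
\end{proof}

\subsection{Fully dynamic vector balancing}

Vectors are inserted and deleted one at a time, starting from the empty set, with at most $n$ present
at once. Each present vector carries a sign. The recourse is the number of sign changes per
update~\cite{Gupta}.

\begin{cor}\label{cor:balance}
Consider an oblivious sequence of updates with vectors in the Euclidean unit ball of $\R^m$. One can
keep the root mean square norm of the signed sum at most $C\sqrt m$ after every update, with expected
amortized recourse at most $C\Lambda^5$. For vectors in $[-1,1]^m$, the same recourse keeps the
$\ell_\infty$ norm at most $C(\sqrt{m\Lambda}+\Lambda)$, with probability at least $1-\eps$ after
each update.
\end{cor}

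\begin{proof}
Inserting $v$ moves an idle agent from its null atom to the uniform measure on two atoms with
contributions $v$ and $-v$. Deleting $v$ moves it back. Thus $U$ is the number of updates, and we
apply Theorem~\ref{thm:pure} with $\Delta=\sqrt m$. For the second claim, divide the vectors by
$\sqrt m$, replace $\eps$ by $\eps/m$, and let $w$ range over the coordinate vectors multiplied by
$\sqrt m$.
\end{proof}

\subsection{Scheduling with switching costs}

Suppose that each unit has a finite set $X_i$ of operating modes, with $a_i(y)\in[-1,1]^m$, and pays
$c_i>0$ for every change of mode. Given initial modes $y_i^0$, consider
\[
 \text{minimize }\sum_{t=1}^T\sum_{i=1}^n\Big(f_{it}(y_i^t)+c_i\mathbf 1\{y_i^t\ne y_i^{t-1}\}\Big)
 \quad\text{subject to }\sum_{i=1}^na_i(y_i^t)\le b^t,\quad t=1,\dots,T .
\]
This is a finite-mode version of unit commitment with $m$ constraints per period. Viewed as one
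instance of~\eqref{P}, it has $mT$ constraints, and the feasibility arguments of~\cite{Vuj,DA} tighten
them by an amount of order $mT$. Its convexification chooses a probability measure on the trajectories
of each unit, and imposes the constraints in expectation. Let $J$ be the number of intervals
$[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain some $c_i$.

\begin{cor}\label{cor:uc}
Let $\delta\in(0,1)$ and $\vartheta=CJ\delta^{-1}\sqrt m\,\log^3(3nmT/\eps)$. Fix a solution of the
convexified problem with right-hand sides $b^t-\vartheta\mathbf 1$. Let $F_1$ be its operating cost and
$F_2$ its switching cost. One can compute a random schedule that is feasible in all periods with
probability at least $1-\eps$ and has expected cost at most $F_1+(1+\delta)F_2$. Its modes in period $t$
depend on the convexified solution only through the marginals of periods up to $t$.
\end{cor}

\begin{proof}
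Let $\mu_i^t$ be the marginals and let $U_i=\sum_t\TV(\mu_i^t,\mu_i^{t-1})$, so that
$\sum_ic_iU_i\le F_2$. Apply Theorem~\ref{thm:pure} separately to each of the $J$ classes of units, with
the maps $a_i/\sqrt m$ and with $\eps/(nmT)$ in place of $\eps$. Take
$\Delta=C\delta^{-1}\sqrt m\log^{5/2}(3nmT/\eps)$, large enough that the factor multiplying $U$ is at most
$1+\delta/2$.

Feasibility follows from the tail bound, with a union bound over classes, constraints and periods. The
expected operating cost is $F_1$, because the marginals are exact. For the same reason, the expected number
$N_i$ of switches of unit $i$ is at least $U_i$. In a class with costs in $[c,2c)$, we therefore have
\[
 \sum_ic_i(N_i-U_i)\le2c\sum_i(N_i-U_i)\le\delta c\sum_iU_i\le\delta\sum_ic_iU_i .
\]
Summing over the classes gives the bound on the cost.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The matching examples consist of $m$ unrelated scalar problems. Up to logarithms, arbitrary atoms are
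therefore no harder than these.

\begin{thm}\label{thm:lower}
Let $k\ge64$ be an integer, let $n=km$, and let $T$ be a multiple of $3$. Consider a randomized online
method which, on every input satisfying Assumption~\ref{ass} and in every round, respects the supports,
outputs at most $m$ non-Dirac measures, and has $\E\norm{e^t}\le\sqrt{km}/8$. Then there is such an input
with $U=2kmT/3$ on which
\[
 \E\,\Sw\ge U+\frac U{32\sqrt k}\ge U+\frac{\sqrt{mTU}}{40}.
\]
\end{thm}

\begin{proof}
Form $m$ groups of $k$ agents. An agent of group $j$ has three atoms, with contributions $0$,
$\mathbf e_j$ and $-\mathbf e_j$, and starts at $0$. The input repeats the following three rounds, with
fresh randomness each time. First, all agents move to the uniform measure on $\pm\mathbf e_j$. Second, each
agent independently returns to $0$ with probability $1/2$. Third, the remaining agents return to $0$. A cycle
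adds $2km$ to $U$, and the supports force $2km$ switches. The target $\sum_i\bar\mu_i^t$ is always $0$.

Condition on everything up to the end of the first round of a cycle. Write $\bar\nu_i=x_i\mathbf e_j$ for $i$
in group $j$, and let $k_j$ be the number of agents of that group with $|x_i|=1$. Then $\sum_jk_j\ge(k-1)m$.
Let $Z_j$ be the sum of $x_i$ over the agents of group $j$ that stay in the second round. It is a constant plus
$\frac12\sum_i\zeta_ix_i$, with independent uniform signs $\zeta_i$. By symmetry and Khintchine's inequality,
\[
 \E|Z_j|\ge\tfrac12\,\E\Big|\sum_i\zeta_ix_i\Big|\ge\frac{\sqrt{k_j}}{2\sqrt3}\ge\frac{k_j}{2\sqrt{3k}},
 \qquad\text{hence}\qquad\sum_j\E|Z_j|\ge\frac{m\sqrt k}4 .
\]
In the second round, the error satisfies $\E\norm{e^t}_1\le m\sqrt k/8$. A switch by an agent that stays
changes one coordinate of the error by at most $2$. These agents therefore make at least $m\sqrt k/16$ switches
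in expectation, in addition to the forced ones.

Summing over the $T/3$ cycles proves the bound on average over the random input. It then holds for some fixed
input.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} shows that the term $\sqrt{mTU}$ in Theorem~\ref{thm:main} is needed. So is the term
$mT$. Take $\eps\le1/3$ and $m$ agents, where agent $j$ has atoms $0$ and $\mathbf e_j$, and let the weight of
$\mathbf e_j$ alternate between $0$ and $3\eps$. Accuracy $\eps$ forces $mT$ switches, while $U=3\eps mT$.

For pure solutions with root mean square error at most $\Delta$, where $\Delta\ge\sqrt m$, taking
$k=\lceil64\Delta^2/m\rceil$ gives $\E\,\Sw\ge(1+\sqrt m/(260\Delta))\,U$. This matches Theorem~\ref{thm:pure} up
to powers of $\Lambda$. No smaller error is possible in general, since $m$ agents that are uniform on
$\pm\mathbf e_1,\dots,\pm\mathbf e_m$ force an error of exactly $\sqrt m$.
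\end{remark}

\begin{thebibliography}{99}

\bibitem{ALS} R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk.
\emph{Proc. STOC}, 2021.

\bibitem{AE} J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization.
\emph{Math. Oper. Res.} 1, 1976.

\bibitem{BDGL} N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram-Schmidt walk: a cure for the Banaszczyk
blues. \emph{Theory of Computing} 15, 2019.

\bibitem{BG} I. B\'ar\'any, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces.
\emph{Linear Algebra Appl.} 41, 1981.

\bibitem{BS} J. L. Bentley, J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation.
\emph{J. Algorithms} 1, 1980.

\bibitem{CMP} M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. \emph{Proc. APPROX/RANDOM}, 2016.

\bibitem{DA} B. Dubois-Taine, A. d'Aspremont. Frank-Wolfe meets Shapley-Folkman: a systematic approach for
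solving nonconvex separable problems with linear constraints. arXiv:2406.18282, 2024.

\bibitem{DPOSB} B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, F. Bach. Two-stage stochastic algorithm
for solving large-scale (non)-convex separable optimization problems under affine constraints.
arXiv:2602.06637, 2026.

\bibitem{Gupta} A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, S. Singla. Online discrepancy with recourse
for vectors and graphs. \emph{Proc. SODA}, 2022. arXiv:2111.06308.

\bibitem{KR} J. H. Kim, J. R. Roche. Covering cubes by random half cubes, with applications to binary neural
networks. \emph{J. Comput. System Sci.} 56, 1998.

\bibitem{LSV} L. Lov\'asz, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices.
\emph{European J. Combin.} 7, 1986.

\bibitem{Starr} R. M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37,
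1969.

\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}
12, 2012.

\bibitem{UB} M. Udell, S. Boyd. Bounding duality gap for separable problems with linear constraints.
\emph{Comput. Optim. Appl.} 64, 2016.

\bibitem{Vuj} R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mari\'ethoz, M. Morari. A decomposition
method for large scale MILPs, with performance guarantees and a power system application.
\emph{Automatica} 67, 2016.

\end{thebibliography}

\end{document}
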